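# OGIF: Sharp Global Soundness for Geometric Information Flow

Claude

*Autonomous unpublished manuscript*

## Abstract

Geometric Information Flow (GIF) scores the influence of an input span on a language model by a Fisher log-determinant. Its soundness guarantee holds to first order in the perturbation variance, where a log-determinant agrees with a trace. We ask what such determinants certify at finite variance, for an arbitrary smooth model and a whole transcript. We introduce *observed* GIF (OGIF), which averages the determinant built from the positive part of the realized transcript's loss Hessian. For a span of dimension $d$, a score of $g$ permits a worst-case flow of $\frac{2d}{d+1}g+O_d(1)$ nats. The Gaussian-channel calibration of one nat per nat is therefore correct only for $d=1$. In high dimension, the answer also depends on where the model is probed. If probes may exceed the perturbation by a relative margin $\delta\le1$, the worst-case flow is $\Theta(g+\min\{g/\delta,\sqrt{gd}\})$ for all $g\gtrsim\log(2d)$. Every positive margin gives dimension-free soundness, while with no margin a score of $O(\log d)$ can conceal order $\sqrt d$ nats.

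## 1 Introduction

An agent that reads private or untrusted text passes some of it on through its actions. Storek et al. (2026) quantify this by perturbing the embeddings of a span with $U\sim\mathcal N(0,\tau I)$ and measuring the mutual information between $U$ and the next token $Y$. Writing $M$ for the Fisher pullback at the prompt, they prove

$$I(U;Y)\le \mathrm{GIF}(\tau)+o(\tau),\qquad \mathrm{GIF}(\tau)=\tfrac12\log\det(I+\tau M).$$

The determinant is attractive because a few very sensitive directions cost only a logarithm each. A first-order theorem cannot justify this saving. Efroimovich's inequality justifies it at every $\tau$, but only after $M$ has been averaged over prompts and transcripts. Averaging destroys the saving when different runs are sensitive to different directions. This raises a question: how much flow is possible when the determinants measured on individual runs are small?

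We answer it for Observed Geometric Information Flow (OGIF), which uses the Hessian of the loss of the transcript that was generated. At a fixed prompt, for one token with affine logits, OGIF equals GIF. Our bounds need no convexity and no bound on derivatives, and they do not depend on vocabulary size or transcript length.

The results are: (1) a soundness theorem valid at every perturbation size, with dimension-free constants; (2) the exact conversion factor $2d/(d+1)$ from score to flow in dimension $d$; and (3) the worst-case flow, up to universal constants, as a function of score, dimension and probing margin.

## 2 Observed Geometric Information Flow

This section defines the score and states its soundness theorem. Complete proofs are in Appendices A–D. Logarithms are natural.

### 2.1 Setup and Observed Geometry

Fix a prompt and a span whose embeddings have total dimension $d$. Let $\pi_y(u)$ be the probability of output $y$ when the span is displaced by $u\in\mathbb R^d$.

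**Definition 2.1 (Model).** A *model* is a finite family $(\pi_y)$ of positive $C^2$ functions on $\mathbb R^d$ with $\sum_y\pi_y=1$.

The output may be one token or a transcript of bounded length. Write $\gamma_s$ for the law $\mathcal N(0,sI_d)$ and for its density, and let $U_s\sim\gamma_s$. Given a displacement $u$, the output $Y$ is always drawn from $\pi(u)$. The *flow* at scale $\tau$ is $I(U_\tau;Y)$.

The *observed information* of $y$ is

$$H_y(u):=-\nabla^2\log\pi_y(u).$$

For one token with logits $z_v(u)$,

$$H_y=M+R_y,\qquad R_y=\sum_v(\pi_v-\mathbf 1_{v=y})\nabla^2z_v,\qquad \sum_y\pi_yR_y=0.$$

Thus $M$ is the Gauss–Newton part of $H_y$. Both matrices admit matrix–vector products by automatic differentiation.

### 2.2 From Observed Geometry to Information Flow

For a symmetric matrix $B$, let $B_+$ be its positive part and set $\mathcal D_t(B):=\det(I+tB_+)$. Define

$$\boxed{\mathrm{OGIF}(t,s):=\tfrac12\log\mathbb E\,\mathcal D_t\big(H_Y(U_s)\big).}\tag{1}$$

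Here $t$ plays the role of GIF's variance parameter, and $s$ is the variance of the *probes* at which the model is examined. For one token, concavity of $\log\det$ gives

$$\tfrac12\log\mathcal D_t(H_y)\le\tfrac12\log\det(I+tM)+\tfrac t2\operatorname{tr}(R_y)_+.$$

The contribution of each run is therefore at most its GIF score plus a curvature residual.

The expectation in Eq. 1 has to be inside the logarithm. For a binary token with logit $au$, as $a\to\infty$ the flow tends to $\log2$, whereas $\mathbb E\log\mathcal D_t(H_Y(U_s))\to0$ for all fixed $t,s>0$.

### 2.3 Global Soundness

**Theorem 2.2 (Global soundness).** *For every model, $\tau>0$, $\kappa>1$, and random displacement $X$ with law $\nu$,*

$$I(X;Y)\le\frac{2\kappa}{(\kappa-1)^2}\int_1^\kappa\mathrm{OGIF}\big(\sigma(\kappa-\sigma)\tau,\ \sigma^2\tau\big)\,d\sigma+\frac{D_{\rm KL}(\nu\|\gamma_\tau)}{\kappa-1}.\tag{2}$$

*In particular, taking $\kappa=2$,*

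$$I(U_\tau;Y)\le4\sup_{\tau\le s\le4\tau}\mathrm{OGIF}(\tau,s).\tag{3}$$

The argument has three parts. Flow is first bounded through the $L^\kappa$ norms of the likelihoods. We then minimize each loss with a quadratic penalty around a random center. The map from minimizer back to center has Jacobian $\det(I+tH_y)$, which is how the determinant enters. Finally, this map distorts the Gaussian weight, and along the path $(t,s)=(\sigma(\kappa-\sigma),\sigma^2)$ the distortion is absorbed into an exact derivative.

## 3 Worst-Case Flow

Theorem 2.2 has two costs. It multiplies the average score by $2\kappa/(\kappa-1)>2$, and it uses probes larger than the perturbation. We show that both are necessary.

For $g\ge0$ and a margin $\delta\in[0,1]$, define

$$\mathrm{Flow}_d(g,\delta):=\sup\Big\{I(U_\tau;Y):\ \mathrm{OGIF}(\tau,s)\le g\ \text{ for all }s\le(1+\delta)^2\tau\Big\}.$$

The supremum is over all models on $\mathbb R^d$. By rescaling, it does not depend on $\tau$.

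### 3.1 How many nats can one nat of score conceal?

**Theorem 3.1 (Exact conversion factor).** *Every model on $\mathbb R^d$ satisfies*

$$I(U_\tau;Y)\le\frac{2d}{d+1}\,\mathrm{OGIF}(\tau,\tau)+2d.$$

*The factor is optimal. There is $C_d<\infty$ such that, for all $g\ge0$ and $\delta\in[0,1]$,*

$$\frac{2d}{d+1}\,g-C_d\le\mathrm{Flow}_d(g,\delta)\le\frac{2d}{d+1}\,g+2d.$$

The extremal models obey the score bound at every prompt. Since $\mathcal D_t\le\max(1,t)^d\mathcal D_1$, enlarging $t$ by a constant does not help either. The limiting constant $2$ in Theorem 2.2 is therefore optimal.

**Extremal models use $d$ different resolutions.** An isotropic Gaussian channel with score $g$ resolves every coordinate to width about $e^{-g/d}$. The extremal posterior is instead concentrated on a union of boxes with side lengths $e^{-2g/(k(k+1))}$, $k=1,\dots,d$. The boxes overlap so that at most $k$ directions curve upward where the $k$th resolution is active. The same lengths drive the upper bound, and the factor is $\sum_{k\le d}\frac2{k(k+1)}$.

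### 3.2 Must the probes be larger than the perturbation?

Spans have thousands of dimensions, so the additive $2d$ can dominate. The next theorem covers this regime. We read $g/0$ as $\infty$.

**Theorem 3.2 (Price of the probing margin).** *For all $d\ge1$, $g\ge0$ and $\delta\in[0,1]$,*

$$\mathrm{Flow}_d(g,\delta)\le2g+\min\big\{2g/\delta,\ \sqrt{8gd}\big\}.$$

*There are universal constants $c_0,C_0>0$ such that, whenever $g\ge C_0\log(2d)$,*

$$\mathrm{Flow}_d(g,\delta)\ge c_0\big(g+\min\{g/\delta,\ \sqrt{gd}\}\big).$$

**Without a margin, flow can be exponentially larger than the score.** At $\delta=0$ and $g=C_0\log(2d)$, the worst-case flow has order $\sqrt{d\log d}$. This holds even though the auditor knows the score exactly at every probe scale up to $\tau$.

**Appending outputs can lower the score.** The construction starts from a model with affine logits and appends further outputs. Each one cancels a layer of the original loss Hessian and leaves at most one direction of large positive curvature in its place. Appending outputs cannot reduce flow, but here it moves the evidence of flow out to larger probes.

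### 3.3 When does OGIF improve on averaged Fisher information?

For Gaussian input, Efroimovich's inequality reads

$$I(U_\tau;Y)\le\tfrac12\log\det\big(I+\tau\,\mathbb E H_Y(U_\tau)\big).\tag{4}$$

Suppose every $H_y(u)$ has at most $k$ positive eigenvalues, each at most $\lambda$. Then Eq. 3 gives $I(U_\tau;Y)\le2k\log(1+\tau\lambda)$, however the eigenvectors depend on prompt and transcript.

Eq. 4 can be exponentially larger. Take $\tau=1$, let the first token name a uniformly random coordinate $i$, and follow it by $d$ binary tokens with logit $u_i$. Eq. 4 gives $\Theta(d)$, and Eq. 3 gives at most $2\log(1+d/4)$. When the geometry is constant, Eq. 4 is the better bound.

## 4 Related Work

**Information geometry of language models.** The flow semantics and the Fisher log-determinant come from Storek et al. (2026). Cavanagh et al. (2026) compare input pullbacks empirically under finite substitutions. Picozzi (2026) studies the network-Hessian correction to the local KL expansion. Our results concern mutual information at finite scale.

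**Mutual information and Fisher information.** Eq. 4 is due to Efroimovich (1979). Aras et al. (2019) and Eskenazis & Shenfeld (2023) derive bounds of this kind from logarithmic Sobolev inequalities. These bounds average the information matrix before taking a trace or determinant. Górecki et al. (2024) integrate the square root of the Fisher information, for a scalar parameter. Pointwise determinants appear in asymptotic formulas (Clarke & Barron, 1990; Huang & Zhang, 2018). The case for observed information in statistics goes back to Efron & Hinkley (1978).

**Hessian inequalities.** Our change of variables is the Alexandrov–Bakelman–Pucci method with paraboloids (Cabré, 1997; Savin, 2007). Brendle (2022) used a related contact argument for a logarithmic Sobolev inequality. Eq. 7 below is a form of the Hopf–Lax hypercontractivity of Bobkov et al. (2001). For log-subharmonic functions, Graczyk et al. (2008) bound a Gaussian $L^p$ norm by an integral at larger variance. Hessian Sobolev inequalities assume $k$-convexity (Verbitsky, 2015). Artstein-Avidan et al. (2012) compare entropy with a Hessian log-determinant in the opposite direction, for log-concave densities. Propositions B.1 and C.1 impose no sign condition on the Hessian.

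## 5 Conclusion

Determinants of observed information certify flow at every scale. The optimal factor is $2d/(d+1)$, and dimension-free certification requires probing beyond the scale being certified. These are statements about the exact score. OGIF is an exponential moment that rare runs can dominate, and we give no guarantee for estimating it from samples. The extremal examples are smooth softmax models, and we do not claim that trained transformers resemble them.

## References

E. Aras, K.-Y. Lee, A. Pananjady, T. Courtade. A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582, 2019.

S. Artstein-Avidan, B. Klartag, C. Schütt, E. Werner. Functional affine-isoperimetry and an inverse logarithmic Sobolev inequality. *J. Funct. Anal.*, 2012.

S. Bobkov, I. Gentil, M. Ledoux. Hypercontractivity of Hamilton–Jacobi equations. *J. Math. Pures Appl.*, 2001.

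S. Brendle. The logarithmic Sobolev inequality for a submanifold in Euclidean space. *Comm. Pure Appl. Math.*, 2022.

X. Cabré. Nondivergent elliptic equations on manifolds with nonnegative curvature. *Comm. Pure Appl. Math.*, 1997.

H. Cavanagh, E. Hirst, G. L. Santos, T. S. R. Silva. Prompt geometry: Pullback Fisher metrics for LLM interpretability. arXiv:2611.37472, 2026.

B. Clarke, A. Barron. Information-theoretic asymptotics of Bayes methods. *IEEE Trans. Inf. Theory*, 1990.

S. Efroimovich. Information contained in a sequence of observations. *Probl. Inf. Transm.*, 1979.

B. Efron, D. Hinkley. Assessing the accuracy of the maximum likelihood estimator: Observed versus expected Fisher information. *Biometrika*, 1978.

A. Eskenazis, Y. Shenfeld. Intrinsic dimensional functional inequalities on model spaces. arXiv:2303.00784, 2023.

L. Evans, R. Gariepy. *Measure Theory and Fine Properties of Functions*. CRC Press, 1992.

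W. Górecki, X. Lu, C. Macchiavello, L. Maccone. Mutual information bounded by Fisher information. arXiv:2403.10248, 2024.

P. Graczyk, T. Kemp, J.-J. Loeb, T. Żak. Hypercontractivity for log-subharmonic functions. arXiv:0802.4260, 2008.

W. Huang, K. Zhang. Information-theoretic bounds and approximations in neural population coding. *Neural Computation*, 2018.

D. Picozzi. The information geometry of large language models is shared, learned, and controllable. arXiv:2609.11063, 2026.

O. Savin. Small perturbation solutions for elliptic equations. *Comm. Partial Differential Equations*, 2007.

R. Sibson. Information radius. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 1969.

A. Storek, N. Holzer, Z. Zhang, S. Jana. GIF: Locally sound geometric information flow control for LLMs. arXiv:2606.23277, 2026.

I. Verbitsky. The Hessian Sobolev inequality and its extensions. arXiv:1505.05594, 2015.

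## A Preliminaries

Replacing $\pi_y(u)$ by $\pi_y(\sqrt\tau u)$ reduces each theorem to $\tau=1$, which we assume. The letter $C$ denotes universal constants, $C_d$ denotes constants depending only on $d$, and $h$ denotes differential entropy.

### A.1 Standard Facts

We use three classical results. For the last two, see Evans & Gariepy (1992).

* **Prékopa–Leindler.** Let $0<\lambda<1$. If nonnegative measurable functions satisfy $F(\lambda u+(1-\lambda)v)\ge F_1(u)^\lambda F_2(v)^{1-\lambda}$ for all $u,v$, then $\int F\ge(\int F_1)^\lambda(\int F_2)^{1-\lambda}$.
* **Area formula.** For a $C^1$ map $\Psi:\mathbb R^d\to\mathbb R^d$ and Borel $\varphi\ge0$, we have $\int\varphi\,|\det\nabla\Psi|\,du=\int\sum_{u\in\Psi^{-1}(z)}\varphi(u)\,dz$.
* **Alexandrov's theorem.** A concave function has a second-order expansion almost everywhere. Its distributional Hessian is the resulting pointwise Hessian plus a negative semidefinite singular measure.

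The function $\mathcal D_t(B)$ is continuous, nondecreasing in $t$, and nondecreasing in $B$ for the semidefinite order. For $\eta\ge0$ it satisfies $\mathcal D_t(B+\eta I)\le(1+t\eta)^d\mathcal D_t(B)$.

Differentiating a mixture twice gives

$$-\nabla^2\log\int e^{-V_\omega}\rho(d\omega)=\mathbb E^*\nabla^2V_\omega-\operatorname{Cov}^*(\nabla V_\omega)\preceq\mathbb E^*\nabla^2V_\omega,\tag{5}$$

where the starred law is proportional to $e^{-V_\omega(u)}\rho(d\omega)$.

### A.2 Contact Points

For $V\in C^2(\mathbb R^d)$ bounded below and $t>0$, put

$$Q_tV(z):=\min_u\Big\{V(u)+\frac{|u-z|^2}{2t}\Big\}.$$

Let $u_t(z)$ be a Borel choice of minimizer, for instance the lexicographically least.

**Lemma A.1 (Contact inequality).** *For Borel $\varphi\ge0$,*

$$\int\varphi(u_t(z))\,dz\le\int\varphi(u)\,\mathcal D_t(\nabla^2V(u))\,du.$$

*Proof.* Let $\Psi(u)=u+t\nabla V(u)$ and $\Gamma=\{u:I+t\nabla^2V(u)\succeq0\}$. The optimality conditions give $\Psi(u_t(z))=z$ and $u_t(z)\in\Gamma$. On $\Gamma$ we have $0\le\det\nabla\Psi\le\mathcal D_t(\nabla^2V)$. Apply the area formula to $\varphi\mathbf 1_\Gamma$. ∎

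### A.3 Rounding Continuous Outputs

Both lower bounds are easier to describe with an output $(y,\omega)$, where $y$ ranges over a finite set and $\omega$ over a compact cube.

**Lemma A.2 (Rounding).** *Let $\pi_{y,\omega}(u)$ be a positive, bounded conditional density. Assume that it and its first two $u$-derivatives are continuous in $(\omega,u)$, and that $\omega\mapsto H_{y,\omega}(u)$ is uniformly continuous, uniformly in $u$. Report $y$ and a sufficiently fine dyadic cell containing $\omega$. This gives a model whose flow is smaller by at most $1$, and whose $\mathrm{OGIF}(1,s)$ is larger by at most $1/2$ for every $s$.*

*Proof.* For sufficiently fine cells $J$, Eq. 5 gives $H_{y,J}(u)\preceq H_{y,\omega}(u)+I/d$ for all $u$ and all $\omega\in J$. Hence, at every $u$,

$$\pi_{y,J}\,\mathcal D_1(H_{y,J})\le e\int_J\pi_{y,\omega}\,\mathcal D_1(H_{y,\omega})\,d\omega.$$

The original flow is finite because the density is bounded. Mutual information converges to it along the refining dyadic partitions. ∎

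## B Global Soundness: Full Proof

### B.1 A Gaussian Determinant Inequality

**Proposition B.1.** *Let $f=e^{-\ell}$ with $\ell\in C^2(\mathbb R^d)$ and $\ell\ge0$. For $\kappa>1$,*

$$\log\|f\|_{L^\kappa(\gamma_1)}\le\frac1{\kappa-1}\int_1^\kappa\log D(\sigma)\,d\sigma,\qquad D(\sigma):=\int f\,\mathcal D_{\sigma(\kappa-\sigma)}(\nabla^2\ell)\,d\gamma_{\sigma^2}.$$

*Proof.* Since $D(\sigma)\ge\int f\,d\gamma_{\sigma^2}$, the function $\log D$ is bounded below on $[1,\kappa]$. Let $\xi\sim\gamma_1$. For $1\le\sigma<\kappa$, put $t=\sigma(\kappa-\sigma)$ and

$$m(\sigma,\xi):=-(\kappa-\sigma)Q_t\ell(\sigma\xi)=\max_u\Big\{-(\kappa-\sigma)\ell(u)-\frac{|u|^2}{2\sigma}+u\cdot\xi-\frac{\sigma|\xi|^2}2\Big\},$$

$$F(\sigma):=(\kappa-\sigma)\log\mathbb E\,e^{m/(\kappa-\sigma)}.$$

Because $\ell\ge0$, we have $m\le0$ and $F\le0$.

**Step 1: Differentiate.** Fix $\kappa'\in(1,\kappa)$. Comparison with $u=0$ shows that, for $\sigma\in[1,\kappa']$, every maximizer satisfies $\ell(u)+|u|^2=O(1+|\xi|^2)$. Thus $m(\cdot,\xi)$ is Lipschitz on this interval, with constant $O(1+|\xi|^2)$. Wherever its derivative exists, it equals the partial derivative of the objective at a maximizer:

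$$m'=\ell(u)+\frac{|u|^2}{2\sigma^2}-\frac{|\xi|^2}2,\qquad u=u_t(\sigma\xi).$$

By Fubini's theorem and dominated convergence, $F$ is Lipschitz on $[1,\kappa']$ and can be differentiated under the expectation for almost every $\sigma$. Set $w=e^{m/(\kappa-\sigma)}/\mathbb Ee^{m/(\kappa-\sigma)}$. Direct differentiation and Jensen's inequality give

$$-F'(\sigma)=\mathbb E\big[w\,(-m'-\log w)\big]\le\log\mathbb E\,e^{-m'}.$$

**Step 2: Change variables.** The factor $e^{|\xi|^2/2}$ in $e^{-m'}$ cancels the Gaussian weight. Substituting $z=\sigma\xi$ and applying Lemma A.1,

$$\mathbb E\,e^{-m'}=\int(f\gamma_{\sigma^2})(u_t(z))\,dz\le D(\sigma).$$

Integrate over $[1,\kappa']$, use $F(\kappa')\le0$, and let $\kappa'\uparrow\kappa$. This gives

$$F(1)\le\int_1^\kappa\log D(\sigma)\,d\sigma.\tag{6}$$

**Step 3: Bound the initial value.** Let $\lambda=1/\kappa$ and $z=\lambda u+(1-\lambda)v$. The identity

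$$|z|^2+\frac{|u-z|^2}{\kappa-1}=\lambda|u|^2+(1-\lambda)|v|^2$$

shows that $e^{-Q_{\kappa-1}\ell(z)}\gamma_1(z)\ge(f^\kappa\gamma_1)(u)^\lambda\,\gamma_1(v)^{1-\lambda}$. Prékopa–Leindler gives

$$\int e^{-Q_{\kappa-1}\ell}\,d\gamma_1\ge\|f\|_{L^\kappa(\gamma_1)}.\tag{7}$$

Hence $F(1)\ge(\kappa-1)\log\|f\|_{L^\kappa(\gamma_1)}$. Combine this with Eq. 6. ∎

### B.2 From Norms to Flow

*Proof of Theorem 2.2.* Assume that the right side of Eq. 2 is finite. Apply Proposition B.1 to each $\pi_y$, and call the resulting integrals $D_y(\sigma)$. Their sum is $\bar D(\sigma)=\exp\big(2\,\mathrm{OGIF}(\sigma(\kappa-\sigma),\sigma^2)\big)$.

Let $\langle\cdot\rangle$ denote the average over $\sigma\in[1,\kappa]$. Jensen's inequality gives $\sum_y\exp\langle\log(D_y/\bar D)\rangle\le\sum_y\langle D_y/\bar D\rangle=1$. Therefore

$$S:=\sum_y\|\pi_y\|_{L^\kappa(\gamma_1)}\le\exp\langle\log\bar D\rangle.$$

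Following Sibson (1969), put $q_y=\|\pi_y\|_{L^\kappa(\gamma_1)}/S$. Then $\mathbb E\big[(\pi_Y(U_1)/q_Y)^{\kappa-1}\big]=S^\kappa$. The joint laws of input and output under $\nu$ and $\gamma_1$ have divergence $D_{\rm KL}(\nu\|\gamma_1)$. The Donsker–Varadhan inequality $\mathbb E_P\varphi\le D_{\rm KL}(P\|P')+\log\mathbb E_{P'}e^\varphi$ now yields

$$I(X;Y)\le\mathbb E\log\frac{\pi_Y(X)}{q_Y}\le\frac{\kappa\log S+D_{\rm KL}(\nu\|\gamma_1)}{\kappa-1}.$$

This proves Eq. 2. Eq. 3 follows because $\sigma(2-\sigma)\le1$. ∎

## C The Exact Conversion Factor

For $D\ge1$, both halves of the proof use the radii

$$r_k:=D^{-1/(k(k+1))},\qquad r_1\le\dots\le r_d\le1.$$

### C.1 Upper Bound

**Proposition C.1.** *Let $\mu=e^{-V}$ be a probability density with $V\in C^2(\mathbb R^d)$ and $V(u)-|u|^2/2$ bounded below. Then*

$$(2\pi)^{d/2}\|\mu\|_\infty\le\Big(1+\frac{d^2}2\Big)D^{d/(d+1)},\qquad D:=\int\mathcal D_1(\nabla^2V)\,d\mu.$$

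*Proof.* Assume $D<\infty$, and note that $D\ge1$. For $0<t\le1$, write $Q=Q_tV$ and $N(t)=\int e^{-Q}dz$.

The function $Q(z)-|z|^2/4$ is bounded below uniformly in $t$, and $Q\uparrow V$ as $t\downarrow0$. Hence $N(0+)=1$. Using a mode of $\mu$ as a competitor in the definition of $Q$ gives

$$N(t)\ge(2\pi t)^{d/2}\|\mu\|_\infty.\tag{8}$$

**Step 1: Bound the growth of $N$.** The function $Q$ is locally Lipschitz in $(t,z)$. Almost everywhere, $\nabla Q=(z-u_t(z))/t$ and $\partial_tQ=-|\nabla Q|^2/2$. Comparison with $u=0$ gives $|\nabla Q|=O(1+|z|)$, locally uniformly in $t$. So $N$ is locally Lipschitz, and $2N'=\int e^{-Q}|\nabla Q|^2$ for almost every $t$.

Fix $z$ and put $u=u_t(z)$. Let $v_1,\dots,v_d$ be an orthonormal eigenbasis of $\nabla^2V(u)$, and let $\lambda_i\ge0$ be the positive parts of the eigenvalues. Use $u\pm\varepsilon v_i/(1+t\lambda_i)$ as competitors at $z\pm\varepsilon v_i$. This gives

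$$Q(z+\varepsilon v_i)+Q(z-\varepsilon v_i)-2Q(z)\le\varepsilon^2\frac{\lambda_i}{1+t\lambda_i}+o(\varepsilon^2).$$

Since $Q-|z|^2/(2t)$ is concave, Alexandrov's theorem gives the distributional inequality

$$t\Delta Q\le n_t(z):=\sum_i\frac{t\lambda_i}{1+t\lambda_i}.$$

Test this against $e^{-Q}$ times a cutoff, and remove the cutoff using the Gaussian decay of $e^{-Q}$. We obtain

$$2tN'(t)\le\int e^{-Q}\,n_t\,dz.$$

**Step 2: Count curved directions.** Let $e_j$ be the elementary symmetric polynomials in the $\lambda_i$. For $1\le k\le d$ and $t\le1$,

$$n_t=\frac{\sum_jj\,t^je_j}{\sum_jt^je_j}\le k-1+d\,t^k\,\frac{\mathcal D_1(\nabla^2V(u))}{\mathcal D_t(\nabla^2V(u))}.$$

We have $e^{-Q(z)}\le\mu(u_t(z))$. Lemma A.1, with $\varphi=\mu\,\mathcal D_1(\nabla^2V)/\mathcal D_t(\nabla^2V)$, therefore gives

$$2tN'(t)\le(k-1)N(t)+dD\,t^k.$$

Equivalently, the derivative of $r\mapsto r^{1-k}N(r^2)$ is at most $dD\,r^k$.

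**Step 3: Use the $k$th inequality between $r_{k-1}$ and $r_k$.** Put $r_0=0$, $m_0=1$ and $m_k=r_k^{-k}N(r_k^2)$. Integration gives

$$r_km_k\le m_{k-1}+\tfrac d2D\,r_k^{k+1}=m_{k-1}+\tfrac d2D^{(k-1)/k}.$$

Since $\frac{k-1}k+\frac1{k(k+1)}=\frac k{k+1}$, induction gives $m_k\le(1+kd/2)D^{k/(k+1)}$. Eq. 8 gives $m_d\ge(2\pi)^{d/2}\|\mu\|_\infty$. ∎

*Proof of the upper bound in Theorem 3.1.* The posterior density $\mu_y\propto\pi_y\gamma_1$ satisfies the hypotheses of Proposition C.1. Its potential has Hessian $I+H_y$, and $\mathcal D_1(I+H_y)\le2^d\mathcal D_1(H_y)$. Use $h(\mu_y)\ge-\log\|\mu_y\|_\infty$, the bound $1+d^2/2\le2^d$, and Jensen's inequality:

$$I(U_1;Y)\le\tfrac d2\log(2\pi e)+\mathbb E\log\|\mu_Y\|_\infty\le\tfrac d2+2d\log2+\tfrac d{d+1}\log\mathbb E\,\mathcal D_1(H_Y(U_1)).$$

Finally, $\frac12+2\log2<2$. ∎

### C.2 Matching Construction

*Proof of the lower bound in Theorem 3.1.* Fix $D\ge1$. We build a noise density on the torus $\mathbb T^d$, where $\mathbb T=\mathbb R/\mathbb Z$.

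**Step 1: Nested ramps.** Define $K_d=\{0\}$ and $K_{k-1}=K_k+\{-r_k,0,r_k\}$ in $\mathbb T$. Then $K_d\subset\dots\subset K_0$, and each set has at most $3^d$ points.

The ramp $(\operatorname{dist}(x,K_k)/r_k-1)_+$ is piecewise affine. Its convex kinks lie in $K_{k-1}$ and have slope jumps at most $2/r_k$. Let $v_k$ be its convolution with a smooth probability density supported in $[-r_1/4,r_1/4]$. Then:

* (a) $v_k\ge0$, and $v_k(x)=0$ if $\operatorname{dist}(x,K_k)\le3r_k/4$.
* (b) $\int e^{-v_k/2}\le C_dr_k$ and $\int(v_k'')_+\le C_d/r_k$.
* (c) If $v_l''(x)>0$, then $v_l(x)>0$ and $v_k(x)=0$ for every $k<l$.

To see (c), note that the mollifier centered at $x$ must be positive at a convex kink of the $l$th ramp. That ramp is positive on one side of the kink, so $v_l(x)>0$. Also, $x$ is within $r_1/4$ of $K_{l-1}\subset K_k$, so (a) applies.

For $\mathbf S=(S_1,\dots,S_d)$ with $S_k\subset\{1,\dots,d\}$ and $|S_k|=k$, put

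$$V_{\mathbf S}(x)=\sum_k\sum_{i\in S_k}v_k(x_i),\qquad V=\min_{\mathbf S}V_{\mathbf S},\qquad Z=\int_{\mathbb T^d}e^{-V}.$$

**Step 2: Entropy.** Fix a set $S$ of size $k\in\{0,\dots,d\}$. For any $\mathbf S$ we have $|S_l\setminus S|\ge l-k$, so we can successively choose distinct $i_l\in S_l\setminus S$ for $l=k+1,\dots,d$. Thus $e^{-V/2}$ is at most the sum of $\prod_{l>k}e^{-v_l(x_{i_l})/2}$ over all enumerations of $S^c$. By (b), for every value of $x_S$,

$$\int e^{-V/2}\,dx_{S^c}\le C_d\prod_{l>k}r_l=C_d\,D^{\frac1{d+1}-\frac1{k+1}}.\tag{9}$$

By (a), with $S_k=\{1,\dots,k\}$, the function $V$ vanishes on the box $\{|x_i|\le r_i/2\text{ for all }i\}$. Together with Eq. 9 for $k=0$, this gives

$$D^{-d/(d+1)}\le Z\le\int e^{-V/2}\le C_dD^{-d/(d+1)}.$$

For $\mu=e^{-V}/Z$, Jensen's inequality gives $\mathbb E_\mu V\le2\log\mathbb E_\mu e^{V/2}\le C_d$. Hence

$$h(\mu)=\mathbb E_\mu V+\log Z\le-\tfrac d{d+1}\log D+C_d.\tag{10}$$

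**Step 3: Determinant.** Fix $x$ and a minimizing $\mathbf S=\mathbf S(x)$, chosen measurably. The matrix $\nabla^2V_{\mathbf S}(x)$ is diagonal. Call $(i,l)$ *active* if $i\in S_l$ and $v_l''(x_i)>0$. If no pair is active, then $\mathcal D_1(\nabla^2V_{\mathbf S}(x))=1$.

Otherwise, take an active pair $(i,k)$ with $k$ least. If $(j,l)$ is active and $l>k$, then (c) gives $v_k(x_j)=0<v_k(x_i)$. This forces $j\in S_k$, since otherwise exchanging $i$ for $j$ in $S_k$ would lower $V_{\mathbf S}(x)$. All active coordinates therefore lie in $S_k$, and

$$\mathcal D_1(\nabla^2V_{\mathbf S}(x))\le\prod_{i\in S_k}\Big(1+\sum_{l\ge k}v_l''(x_i)_+\Big).$$

Sum over the possible $k$ and $S_k$. Integrate the coordinates outside $S_k$ using Eq. 9, and those inside using (b):

$$\int e^{-V}\mathcal D_1(\nabla^2V_{\mathbf S(x)}(x))\,dx\le Z+C_d\sum_{k=1}^dr_k^{-k}D^{\frac1{d+1}-\frac1{k+1}}\le C_dD^{1/(d+1)}.$$

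After division by $Z$, the expected determinant is at most $C_dD$.

**Step 4: Smooth the minimum.** The smooth functions $V^\beta=-\beta^{-1}\log\sum_{\mathbf S}e^{-\beta V_{\mathbf S}}$ converge uniformly to $V$ as $\beta\to\infty$. By Eq. 5, $\nabla^2V^\beta$ is bounded above by a convex combination of the matrices $\nabla^2V_{\mathbf S}$. The weights concentrate on the minimizers.

Two smooth functions have equal Hessians almost everywhere on the set where they agree. The convex combination therefore converges boundedly, almost everywhere, to $\nabla^2V_{\mathbf S(x)}(x)$. For large $\beta$, the density $\mu^\beta\propto e^{-V^\beta}$ thus satisfies Eq. 10 and $\mathbb E_{\mu^\beta}\mathcal D_1(\nabla^2V^\beta)\le C_dD$, with larger constants.

**Step 5: Build the model.** On input $u$, output $\omega=u+\xi\bmod\mathbb Z^d$, where $\xi\sim\mu^\beta$ is independent of the input. The expected determinant is at most $C_dD$ at every $u$. The wrapped standard Gaussian has density at most $2^d$, so

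$$I(U_1;\omega)=h(\omega)-h(\mu^\beta)\ge\tfrac d{d+1}\log D-C_d.$$

Lemma A.2 gives a finite model with the same flow bound and with $\mathrm{OGIF}(1,s)\le\frac12\log D+C_d'$ for all $s$. For $g\ge C_d'$, take $D=e^{2(g-C_d')}$. For smaller $g$, the claim holds after enlarging $C_d$. ∎

## D The Probing Margin

### D.1 Upper Bound

*Proof of the upper bound in Theorem 3.2.* For $\delta>0$, use Theorem 2.2 with $\kappa=1+\delta$. Since $\sigma(\kappa-\sigma)\le1$, it gives $I(U_1;Y)\le2g+2g/\delta$.

For any $\eta>0$, use it again with $\kappa=1+\eta$, reference variance $\kappa^{-2}$, and $X=U_1$. Both arguments of OGIF are then at most $1$. Moreover,

$$D_{\rm KL}(\gamma_1\|\gamma_{\kappa^{-2}})=\tfrac d2(\kappa^2-1-2\log\kappa)\le d\eta^2.$$

Thus $I(U_1;Y)\le2g+2g/\eta+d\eta$. The infimum over $\eta$ is $2g+\sqrt{8gd}$. ∎

### D.2 Cancelling a Layer of Curvature

Assume $d\ge3$, and put $\varepsilon=d^{-5}$ and $\square=[-\varepsilon/2,\varepsilon/2]^d$.

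**Lemma D.1 (Rank-one representation).** *Let $\phi:\mathbb R^d\to[0,\log d]$ be Lipschitz. There are $C^2$ functions $w_\omega:\mathbb R^d\to[\frac1{2d},1]$, indexed by $\omega\in\square$, and a probability measure $\rho$ on $\square$, such that:*

1. *For uniform $\omega$, we have $\bar w(u):=\mathbb E_\omega w_\omega(u)=\int e^{-\phi(u-v)}\rho(dv)$.*
2. *$-\nabla^2\log w_\omega(u)$ is bounded above by a positive semidefinite matrix of rank at most one and norm at most $Cd^{17}$. It vanishes if $\phi=0$ on $u+\square$.*
3. *$w_\omega(u)$ and its first two $u$-derivatives are bounded and uniformly continuous in $(\omega,u)$.*

*Proof.* Define

$$\beta(x)=\big(1-(2x)^{6d^2}\big)_+^3,\qquad b(v)=\prod_i\beta(v_i/\varepsilon),\qquad\theta=\Big(\int\beta\Big)^d.$$

The function $\beta$ is $C^2$, log-concave, and supported on $[-\frac12,\frac12]$. It satisfies $\int\beta\ge1-\frac1{2d^2}$ and $(\beta')^2\le Cd^4\beta$. Hence $\theta\ge1-\frac1{2d}$ and $|\nabla b|^2\le Cd^{15}b$. Set

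$$c(z)=\frac{1-e^{-\phi(z)}}\theta\in\Big[0,1-\frac1{2d}\Big],\qquad w_\omega(u)=1-\sum_{z\in\omega+\varepsilon\mathbb Z^d}c(z)\,b(u-z).$$

At each $u$, at most one summand is nonzero. This gives the stated range. Property 3 holds because $c$ is bounded and Lipschitz and $b\in C_c^2$. Averaging over $\omega$ gives property 1, with $\rho(dv)=b(v)\,dv/(\theta\varepsilon^d)$.

Where $b>0$, log-concavity gives $\nabla^2b\preceq\nabla b\nabla b^\top/b$. Inside a grid cube $c=c(z)$ is constant, and

$$-\nabla^2\log(1-cb)=\frac{c\nabla^2b}{1-cb}+\frac{c^2\nabla b\nabla b^\top}{(1-cb)^2}\preceq\frac c{(1-cb)^2}\,\frac{\nabla b\nabla b^\top}b.$$

The prefactor is at most $4d^2$. On cube boundaries the Hessian vanishes. This proves property 2. ∎

### D.3 A Model That Conceals Its Flow

**Proposition D.2.** *There are universal constants $C_*$ and $d_0$ with the following property. For $d\ge d_0$ and $256\le\Lambda\le d/152$, some model satisfies $I(U_1;Y)\ge\Lambda/32$ and*

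$$\mathrm{OGIF}(1,s)\le C_*\big(\log d+\delta\Lambda+\Lambda^2/d\big)$$

*for all $\delta\in[0,1]$ and $s\le(1+\delta)^2$.*

*Proof.* **Step 1: A base model with large flow.** Put $a=\sqrt{\Lambda/d}$ and

$$\psi(u)=\sum_i\log\cosh(au_i)-\frac\Lambda2+\frac{2\Lambda^2}d+1,\qquad A=\log(1+e^\psi).$$

Given $u$, draw independent signs $\xi_i$ with $\Pr(\xi_i=\pm1)=e^{\pm au_i}/(2\cosh au_i)$. Independently of these signs, reveal $Y_0=\xi$ with probability $e^\psi/(1+e^\psi)$, and otherwise output $Y_0=\bot$.

This is a softmax model $\pi^0$ with affine logits and log-partition function $A$, so every output has observed information $\nabla^2A$. The logit gradients have norm at most $\sqrt d$. The first three derivatives of $A$ are their mean, covariance and third central moment. Hence, in operator norm,

$$\|\nabla^kA\|\le Cd^{k/2},\qquad k=1,2,3.\tag{11}$$

Take $u=U_1$. From $x^2/2-x^4/12\le\log\cosh x\le x^2/2$ we get

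$$\mathbb E\psi\ge1+\tfrac74\Lambda^2/d\ge2\Lambda/\sqrt d,\qquad\operatorname{Var}\psi\le\tfrac34\Lambda^2/d.$$

Chebyshev's inequality gives $\Pr(\psi<0)\le3/16$. Since $x\tanh x\ge x^2-x^4/3$, the variable $a\,\xi\cdot U_1$ has mean at least $\Lambda-\Lambda^2/d\ge3\Lambda/4$. Its variance is at most $\Lambda$. It is therefore below $\Lambda/2$ with probability at most $16/\Lambda\le1/16$.

The event $\{Y_0\ne\bot,\ aY_0\cdot U_1\ge\Lambda/2\}$ thus has probability at least $3/8$. Under the product of the marginals, it has probability at most $e^{-\Lambda/8}$. Data processing gives

$$I(U_1;Y_0)\ge\tfrac3{64}\Lambda-\log2\ge\Lambda/32.$$

**Step 2: Slice $A$ into layers.** Let $L=\log d$. Fix a smooth $\zeta\ge0$, supported in $[-1,1]$, with $\sum_{j\in\mathbb Z}\zeta(x-j)=1$. For $j=0,\dots,d$, put

$$\phi_j(u)=\int_0^{A(u)}\zeta(r/L-j)\,dr\in[0,L].$$

Then $\phi_j=0$ where $A\le(j-1)L$, and $\sum_j\phi_j=A$ where $A\le dL$. Each $\phi_j$ also satisfies Eq. 11, with a larger constant.

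Apply Lemma D.1 to each $\phi_j$, obtaining $w_{j,\omega}$ and $\bar w_j$. Points of $\square$ have norm at most $d^{-9/2}$. The identity in Eq. 5, together with Eq. 11, shows that

$$E_j:=\nabla^2\log\bar w_j+\nabla^2\phi_j\quad\text{satisfies}\quad\|E_j\|\le Cd^{3/2}d^{-9/2}+C(d\cdot d^{-9/2})^2\le Cd^{-3}.$$

**Step 3: Append one output per layer.** Given $u$, append outputs $\omega_0,\dots,\omega_d$, independent of each other and of $Y_0$. Let $\omega_j$ have density $w_{j,\omega_j}(u)/\bar w_j(u)$ with respect to the uniform law on $\square$. The observed information of the full output is

$$H=\nabla^2\Big(A-\sum_j\phi_j\Big)+\sum_jE_j-\sum_j\nabla^2\log w_{j,\omega_j}.$$

Suppose $A(u)<dL$. The first term then vanishes. The function $A$ varies by at most $Cd^{-4}$ on $u+\square$, so at most $A(u)/L+3$ terms of the last sum are nonzero. Hence $H\preceq Cd^{-2}I+P$, where $P\succeq0$ has rank at most $A(u)/L+3$ and norm at most $Cd^{18}$. For large $d$,

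$$\mathcal D_1(H)\le2\,d^{19(A(u)/L+3)}=2d^{57}e^{19A(u)}.\tag{12}$$

If instead $A(u)\ge dL$, the bound $H\preceq Cd^{18}I$ gives $\mathcal D_1(H)\le d^{19d}\le e^{19A(u)}$. So Eq. 12 holds everywhere.

**Step 4: Average over probes.** We have $e^{19A}\le2^{19}(1+e^{19\psi})$ and

$$\psi(u)\le\frac\Lambda{2d}(|u|^2-d)+\frac{2\Lambda^2}d+1.$$

Let $s\le(1+\delta)^2\le1+3\delta\le4$, and put $x=19s\Lambda/d\le1/2$. The Gaussian moment generating function and the bound $-\log(1-x)\le x+x^2$ give

$$\log\mathbb E\,e^{19\psi(U_s)}\le\frac d2(x+x^2)-\frac{19\Lambda}2+\frac{38\Lambda^2}d+19\le C\Big(1+\delta\Lambda+\frac{\Lambda^2}d\Big).$$

With Eq. 12, this proves the score bound. Property 3 of Lemma D.1 lets us round the appended outputs by Lemma A.2. The rounded output still contains $Y_0$, so its flow is at least $\Lambda/32$. ∎

### D.4 Assembly of the Lower Bound

*Proof of the lower bound in Theorem 3.2.* Let $m=\min\{g/\delta,\sqrt{gd}\}$.

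Suppose $g\le d$, so that $g\le m\le d$. Take $\Lambda=cm$ with $c=\min\{1/152,\,1/(3C_*)\}$. If $C_0$ is large, the hypothesis $g\ge C_0\log(2d)$ ensures $d\ge d_0$, $\Lambda\ge256$ and $C_*\log d\le g/3$. Also $C_*\delta\Lambda\le g/3$ and $C_*\Lambda^2/d\le g/3$. Proposition D.2 therefore gives

$$\mathrm{Flow}_d(g,\delta)\ge cm/32\ge c(g+m)/64.$$

Suppose $g>d$, so that $m\le g$. Apply the one-dimensional construction of Theorem 3.1 to the first coordinate. For large $C_0$, it gives

$$\mathrm{Flow}_d(g,\delta)\ge g-C\ge g/2\ge(g+m)/4.\qquad∎$$
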